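# Polynomial Iteration Complexity for Variance Exploding Diffusion Models: A Proof by Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Jiang and Li (2025) showed that variance exploding (VE) diffusion models with the reverse SDE sampler and the EDM stepsize have polynomial iteration complexity for data with bounded support. Their proof uses tail bounds for the Hessian of the log-density and a change of measure. The shortest related analyses instead integrate the denoising error over all intermediate noise levels. In this work, we give a proof that uses only the noise levels visited by the sampler. The exact reverse step is a Gaussian mixture, and two applications of Jensen's inequality bound its KL divergence from the sampler's step. One summation by parts then gives the theorem. The argument needs no stochastic calculus, Hessian estimate, I-MMSE or de Bruijn identity, or log-Sobolev inequality. It holds for every number of steps, has explicit constants, and replaces the factor $d^2$ in the original bound by $d$.

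## 1 Introduction

A diffusion model adds noise to data and generates samples by approximately undoing the noise (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021). In a VE model, the forward process is

$$\mathrm dX_t=g(t)\,\mathrm dB_t,\qquad X_0\sim q_0,\qquad g(t)^2=\mathrm d\sigma_t^2/\mathrm dt,$$

so that $X_t\in\mathbb R^d$ has law $q_t=q_0*\mathcal N(0,\sigma_t^2I)$. Following Yang et al. (2025), we call $\sigma_t^2=t$ VESDE (SMLD) and $\sigma_t^2=t^2$ VESDE (SOTA). The reverse SDE sampler starts from Gaussian noise at time $T$ and takes $K$ steps with an approximate score, stopping at time $\delta>0$.

The main theorem of Yang et al. (2025), their Theorem 1, concerns the EDM stepsize with exponent $a$ (Karras et al., 2022). Up to a constant depending on $a$, it bounds the KL error of the sampler by

$$\frac{\bar D^2}{\sigma_T^2}+\frac{d^2(T/\delta)^{1/a}}{K}+\epsilon_{\rm score}^2\log(T/\delta), \tag{1}$$

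where $\bar D$ measures the size of the data. The difficult term is the middle one. The short arguments known for such terms follow a process, or an information quantity, through the whole interval between two grid points. The sampler never visits these intermediate times, which suggests the following question:

*Can the error of a sampling step be bounded in a few lines from its two endpoints alone?*

### 1.1 Our Contributions

We answer this question positively and prove Theorem 1 of Yang et al. (2025) for both VE models, with the same sampler and assumptions. Table 1 compares the proofs.

**The one-step error: Jensen's inequality, twice.** Lemma 1 compares a Gaussian mixture with a Gaussian. Its proof evaluates the mixture density at a shifted point. This lemma replaces all of the analytic estimates in the original proof. The only outside tools we use are textbook properties of Gaussians, conditional expectation and KL divergence.

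**The total error: no small-step condition.** The same lemma accounts for the discretization error, the score error and the excess variance of the sampler. It holds for steps of any size, so there are no exceptional events or separate cases. The resulting bound also gives the iteration counts of Yang et al. (2025) for the exponential-decay stepsize and for linear subspace data.

| Reference | Noise per step | Source of the discretization bound | Dimension |
|---|---|---|---|
| Yang et al. (2025) | Standard | KL differential inequality, Hessian tails, change of measure | $d^2$ |
| Wang et al. (2024) | Standard | Girsanov's theorem, stochastic localization | $d$ |
| Reeves and Pfister (2025) | Reduced | Mutual information identity, I-MMSE theorem | $d$ |
| Wainwright (2026) | Reduced | Innovations SDE, integral of the derivative of the denoising error | $d$ |
| This work | Standard | Jensen's inequality | $d$ |

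Table 1: Proofs of KL guarantees for VE samplers. "Standard" is the update (2). "Reduced" multiplies its noise variance by $\sigma_{t_{k-1}}^2/\sigma_{t_k}^2$. The last column omits logarithms and the dependence on data moments, $T$ and $\delta$.

## 2 Related Work

**Analyses in continuous time.** Chen et al. (2023b) use Girsanov's theorem to obtain polynomial guarantees. Chen et al. (2023a) remove smoothness assumptions through sub-exponential Hessian bounds, and Yang et al. (2025) adapt their argument to VE models. Benton et al. (2024) obtain nearly linear dependence on $d$ by stochastic localization, and Wang et al. (2024) extend this to VE models, including the EDM stepsize. Linear dependence on $d$ is therefore known, and our contribution is the proof. More recent continuous-time treatments include Aghapour et al. (2026) and Koike (2026).

**Analyses in discrete time.** Li et al. (2023) and Li and Yan (2025) treat variance preserving models through detailed density estimates on typical sets. The closest works to ours, and the simplest we know, are Reeves and Pfister (2025) and Wainwright (2026). The first writes the KL error in terms of mutual information and then invokes the I-MMSE theorem of Guo et al. (2005). The second bounds each step by a weighted integral of the derivative of the denoising error.

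We follow the outline of these two works: apply the chain rule and charge each step to an increment of the denoising error. The difference is that we prove the one-step bound directly, without differentiating in the noise level. In addition, both works study the reduced-noise sampler, and their one-step upper bounds carry the weight $\sigma_{t_k}^2/\sigma_{t_{k-1}}^2-1$. To derive (1) from them for all $K$, one must also compare the two samplers and treat coarse steps, where this weight is large. Our proof needs neither step. On the other hand, it loses a constant factor and does not give the exact identity of Reeves and Pfister.

**Origins of the ingredients.** The Gaussian form of a reverse step given $X_0$ is used by Sohl-Dickstein et al. (2015) and Ho et al. (2020). The orthogonality identity (7) is standard; see Lemma 1 of Wainwright (2026). For $\alpha=1$, our Lemma 1 is a special case of the Gaussian log-Sobolev inequality (Gross, 1975), weakened by a factor of two. The idea that such inequalities have elementary tangent-line proofs for log-convex densities appears in Ledoux (1996). We are not aware of an earlier use of our shift argument for diffusion samplers.

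## 3 Variance Exploding Diffusion Models

This section defines the sampler and the two stepsizes. Throughout, $\sigma_t^2=t^\gamma$ with $\gamma\in\{1,2\}$, and $\delta=t_0<t_1<\dots<t_K=T$.

**The reverse SDE sampler.** Put $\Delta_k=\sigma_{t_k}^2-\sigma_{t_{k-1}}^2$, and let $s_t$ approximate the score $\nabla\log q_t$. The sampler draws $Y_K\sim\mathcal N(0,\sigma_T^2I)$ and runs

$$Y_{k-1}=Y_k+\Delta_k\,s_{t_k}(Y_k)+\sqrt{\Delta_k}\,\xi_k,\qquad k=K,\dots,1, \tag{2}$$

with independent standard Gaussian vectors $\xi_k$. This is Eq. (5) of Yang et al. (2025) with $\eta=1$, integrated exactly over each step. As they do, we write $p_{T-\delta}$ for the law of the output $Y_0$.

**The stepsizes.** For $a\ge1$, the EDM stepsize is given by

$$t_k=(\delta^{1/a}+kh)^a,\qquad h=(T^{1/a}-\delta^{1/a})/K. \tag{3}$$

The exponential-decay stepsize is $t_k-t_{k-1}=rt_k$. Its endpoints force $r=1-(\delta/T)^{1/K}$.

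**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\varphi_v$ for the density of $\mathcal N(0,vI)$, and $\mathrm{KL}(Q\|P)=\mathbb E_Q\log(\mathrm dQ/\mathrm dP)$.

## 4 Guarantee for the Reverse SDE

We use the two assumptions of Yang et al. (2025).

**Assumption 1.** *The law $q_0$ is concentrated on a compact set that contains $0$ and has diameter $R\ge1$.*

**Assumption 2.** *For all $t\in[\delta,T]$, we have $\mathbb E\|s_t(X_t)-\nabla\log q_t(X_t)\|^2\le\epsilon_{\rm score}^2/\sigma_t^2$.*

Their size parameter is $\bar D=d\,\|\mathrm{Cov}(X_0)\|_{\rm op}+\|\mathbb EX_0\|+R$. We use Assumption 1 only through $\mathbb E\|X_0\|^2\le R^2\le\bar D^2$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and run (2) with the EDM stepsize (3). For both VE models and all $a\ge1$, $K\ge1$ and $0<\delta<T$,*

$$\mathrm{KL}(q_\delta\|p_{T-\delta})\le\frac{\bar D^2}{2\sigma_T^2}+\frac{7a^2d\,(T/\delta)^{1/a}}{K}+\epsilon_{\rm score}^2\log(T/\delta). \tag{4}$$

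*Furthermore, if $\sigma_T^2\ge\bar D^2/\epsilon_{\rm KL}^2$, $\sigma_\delta^2=\epsilon_{W_2}^2/d$ and $K\ge14a^2d(T/\delta)^{1/a}/\epsilon_{\rm KL}^2$, then*

$$\mathrm{KL}(q_\delta\|p_{T-\delta})\le\epsilon_{\rm KL}^2+\epsilon_{\rm score}^2\log(T/\delta),\qquad W_2^2(q_\delta,q_0)\le\epsilon_{W_2}^2.$$

*For the smallest such $T$, the requirement on $K$ is*

$$K\ge\frac{14a^2\,d^{1+\frac1{2a}}\bar D^{1/a}}{\epsilon_{\rm KL}^{2+1/a}\epsilon_{W_2}^{1/a}}\quad\text{for VESDE (SOTA)},\qquad K\ge\frac{14a^2\,d^{1+\frac1a}\bar D^{2/a}}{\epsilon_{\rm KL}^{2+2/a}\epsilon_{W_2}^{2/a}}\quad\text{for VESDE (SMLD)}.$$

Since $d\le d^2$, this implies (1) and both iteration complexities in the original theorem. The same proof covers the second stepsize.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $T/\delta\ge e$. With the exponential-decay stepsize, (4) holds with its middle term replaced by $7d\log^2(T/\delta)/K$. Hence, for $T$ and $\delta$ as in the second part of Theorem 1, any $K\ge14d\log^2(T/\delta)/\epsilon_{\rm KL}^2$ gives the same accuracy.*

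For data in a $d'$-dimensional subspace, Theorem 2 of Yang et al. (2025) has the factor $d'^3+d-d'$ in place of $d$. This factor is at least $d$, so Corollary 1 gives that iteration count too.

**Remark 1.** *We read the original theorem as its proof requires, on three points.*

1. *Its statement writes $\mathrm{KL}(p_{T-\delta},q_\delta)$, and the quantity bounded in its proof is $\mathrm{KL}(q_\delta\|p_{T-\delta})$.*
2. *Its proof suppresses constants depending on $a$, which we display.*
3. *Its grid is printed with $\delta$ where (3) has $\delta^{1/a}$. The latter is needed for its convention $t_0=\delta$. The printed grid is (3) with stopping time $\delta^a$, so it is also covered.*

*Appendix B shows that the theorem is false without either of the first two readings.*

### 4.1 Technical Challenge

**Proof sketch.** Given $X_{t_k}$, the previous point $X_{t_{k-1}}$ is, after an affine change of variables, $W=U+\sqrt\alpha Z$. Here $U$ is a multiple of the unknown data point, $Z$ is independent Gaussian noise, and $\alpha=\sigma_{t_{k-1}}^2/\sigma_{t_k}^2$. The sampler replaces the law of $W$ by a Gaussian with identity covariance.

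Convexity of KL bounds the error using the variance of $U$. That bound is too weak, because its sum over the steps does not vanish as $K\to\infty$. Lemma 1 uses the variance of $\mathbb E[U\mid W]$ instead. This is proportional to the decrease in denoising error during the step, and these decreases can be summed by parts.

**The choice of shift.** We compare the density of $W$ at the points $W$ and $W-\alpha U$. The factor $\alpha$ in the shift cancels the $1/\alpha$ in the Gaussian exponent. This is why one estimate serves for both fine and coarse steps. The complete proof is in Appendices A and C.

## 5 Conclusion

We proved the iteration complexity theorem of Yang et al. (2025) for the VE reverse SDE sampler from one elementary inequality for Gaussian mixtures. The proof gives explicit constants and linear dependence on the dimension, and it needs only a second moment of the data. Their Theorems 3 and 4 concern a different algorithm, an ODE predictor with a Langevin corrector, and are not treated here.

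# Appendix

## A Notation

**The grid.** Set

$$v_k=\sigma_{t_k}^2,\qquad \ell_k=\log(v_k/v_{k-1}),\qquad \kappa_k=\Delta_k/v_k=1-e^{-\ell_k}\le\ell_k.$$

**The denoiser.** Set $m_k=\mathbb E[X_0\mid X_{t_k}]$ and $\mu_k=\mathbb E\|X_0-m_k\|^2/v_k$. Taking the gradient of $q_{t_k}(y)=\mathbb E\varphi_{v_k}(y-X_0)$ gives Tweedie's formula,

$$m_k=X_{t_k}+v_k\nabla\log q_{t_k}(X_{t_k}). \tag{5}$$

The conditional mean estimates $X_0$ at least as well as $X_{t_k}$ itself does, so

$$0\le\mu_k\le d. \tag{6}$$

The increment $X_{t_k}-X_{t_{k-1}}$ is independent of $(X_0,X_{t_{k-1}})$. Hence $\mathbb E[X_0\mid X_{t_{k-1}},X_{t_k}]=m_{k-1}$, and Pythagoras' theorem gives

$$\mathbb E\|m_{k-1}-m_k\|^2=v_k\mu_k-v_{k-1}\mu_{k-1}. \tag{7}$$

## B The Statement in Previous Work

The two examples here support Remark 1 and are not used in the proof. Both have $K=T=1$.

**The order of the KL arguments.** Let $d=1$ and let $q_0$ be uniform on $[0,1]$. For $y<0$,

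$$q_1(y)/\varphi_1(y)=\int_0^1e^{xy-x^2/2}\,\mathrm dx\le1/|y|.$$

Add to the exact score at time $1$ the error $\zeta(y)=\epsilon_{\rm score}(|y|\varphi_1(y))^{-1/2}\mathbf 1_{\{y\le-1\}}$, with $\epsilon_{\rm score}>0$. Then $\int\zeta^2q_1\le\epsilon_{\rm score}^2$, so Assumption 2 holds, but $\int\zeta^2\varphi_1=\infty$. The exact score grows at most linearly by (5), so the output has infinite second moment. Since $\int e^{\lambda y^2}q_\delta(y)\,\mathrm dy<\infty$ for small $\lambda>0$, the Gibbs variational inequality gives $\mathrm{KL}(p_{T-\delta}\|q_\delta)=\infty$.

**The dependence on $a$.** Let $X_0=0$, take $R=\bar D=1$, and use the exact score. The output is $\mathcal N(0,(1-\sigma_\delta^2+\sigma_\delta^4)I)$, whose variance per coordinate is at least $3/4$. Thus

$$\mathrm{KL}(q_\delta\|p_{T-\delta})\ge\frac d2\Big(\log\frac{3}{4\sigma_\delta^2}-1\Big)\longrightarrow\infty\qquad(\delta\to0).$$

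With $a=\log(1/\delta)$, expression (1) stays equal to $1+ed^2$. Its implicit constant must therefore depend on $a$.

## C The Proof for the Reverse SDE Sampler

We first prove the inequality for Gaussian mixtures, then apply it to one step, and finally sum over the steps.

**Lemma 1.** *Let $U$ be a square-integrable random vector in $\mathbb R^d$, let $Z\sim\mathcal N(0,I)$ be independent of $U$, and let $W=U+\sqrt\alpha Z$ with $0<\alpha\le1$. For every $b\in\mathbb R^d$,*

$$\mathrm{KL}\big(\mathrm{Law}(W)\,\|\,\mathcal N(b,I)\big)\le\mathbb E\big\|\mathbb E[U\mid W]-\mathbb EU\big\|^2+\frac12\|\mathbb EU-b\|^2+\frac d2(\alpha-1-\log\alpha).$$

*Proof.* Translating $U$ and $b$ together, we may assume $\mathbb EU=0$. Let $f(w)=\mathbb E\varphi_\alpha(w-U)$ be the density of $W$, and let $m(w)=\mathbb E[U\mid W=w]$. Since $\mathbb E\log\varphi_\alpha(w-U)\le\log f(w)\le\log\varphi_\alpha(0)$, the function $\log f$ grows at most quadratically, and its expectations below are finite.

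For fixed $w,z\in\mathbb R^d$, Bayes' rule and Jensen's inequality give

$$\frac{f(w-\alpha z)}{f(w)}=\mathbb E\Big[e^{\langle z,\,w-U\rangle-\alpha\|z\|^2/2}\,\Big|\,W=w\Big]\ge e^{\langle z,\,w-m(w)\rangle-\alpha\|z\|^2/2}.$$

The inequality between the outer terms holds for all $(w,z)$, so we may substitute $(W,U)$. Take logarithms and expectations, and use $\mathbb E\langle U,W\rangle=\mathbb E\|U\|^2$ and $\mathbb E\langle U,m(W)\rangle=\mathbb E\|m(W)\|^2$. This yields

$$\mathbb E\log f(W)\le\mathbb E\log f(W-\alpha U)+\mathbb E\|m(W)\|^2-\Big(1-\frac\alpha2\Big)\mathbb E\|U\|^2.$$

Given $U$, the point $W-\alpha U$ has a Gaussian density $\psi$ with covariance $\alpha I$. Jensen's inequality gives $\int\psi\log(f/\psi)\le0$, and therefore

$$\mathbb E\log f(W-\alpha U)\le\int\varphi_\alpha\log\varphi_\alpha=-\frac d2\log(2\pi e\alpha).$$

Finally,

$$-\mathbb E\log\varphi_1(W-b)=\frac d2\log(2\pi)+\frac12\big(\mathbb E\|U\|^2+\alpha d+\|b\|^2\big).$$

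Adding the last three displays gives the claimed bound plus the term $-\frac{1-\alpha}2\mathbb E\|U\|^2$, which is nonpositive. ∎

Let $Q_k(\cdot\mid y)$ be the law of $X_{t_{k-1}}$ given $X_{t_k}=y$. Let $P_k(\cdot\mid y)=\mathcal N(y+\Delta_ks_{t_k}(y),\Delta_kI)$ be the corresponding step of the sampler, and define

$$\mathcal E_k=\mathbb E\,\mathrm{KL}\big(Q_k(\cdot\mid X_{t_k})\,\|\,P_k(\cdot\mid X_{t_k})\big).$$

**Lemma 2.** *Under Assumptions 1 and 2, on any grid,*

$$\mathcal E_k\le\kappa_k(\mu_k-\mu_{k-1})+\frac54d\,\ell_k^2+\frac12\epsilon_{\rm score}^2\,\ell_k.$$

*Proof.* Drop the index $k$ from $v,\Delta,\kappa,\ell$, and put $\alpha=1-\kappa=e^{-\ell}$. The increments $G=X_{t_{k-1}}-X_0$ and $G'=X_{t_k}-X_{t_{k-1}}$ are independent centered Gaussians with covariances $\alpha vI$ and $\kappa vI$, and the pair is independent of $X_0$. We have

$$X_{t_{k-1}}-\alpha X_{t_k}=\kappa X_0+(\kappa G-\alpha G').$$

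The Gaussian vector in parentheses has covariance $\alpha\Delta I$ and is uncorrelated with $G+G'$. It is therefore independent of $(X_0,X_{t_k})$.

Condition on $X_{t_k}=y$ and apply the bijection $x\mapsto(x-\alpha y)/\sqrt\Delta$, which preserves KL divergence. It sends $Q_k(\cdot\mid y)$ and $P_k(\cdot\mid y)$ to the two laws in Lemma 1, with

$$U=\frac{\kappa X_0}{\sqrt\Delta},\qquad b=\frac{\kappa y+\Delta s_{t_k}(y)}{\sqrt\Delta}.$$

Under this conditioning, $\mathbb EU=\kappa m_k/\sqrt\Delta$ and $\mathbb E[U\mid W]=\kappa m_{k-1}/\sqrt\Delta$. By (5) and $\kappa v=\Delta$, we also have $\mathbb EU-b=\sqrt\Delta\,(\nabla\log q_{t_k}-s_{t_k})(y)$. Apply Lemma 1, average over $y\sim q_{t_k}$, and use Assumption 2:

$$\mathcal E_k\le\frac\kappa v\,\mathbb E\|m_{k-1}-m_k\|^2+\frac\kappa2\epsilon_{\rm score}^2+\frac d2(e^{-\ell}-1+\ell).$$

By (7), the first term equals $\kappa(\mu_k-\mu_{k-1})+\kappa^2\mu_{k-1}$. The claim follows from (6), $\kappa\le\ell$ and $e^{-\ell}-1+\ell\le\ell^2/2$. ∎

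*Proof of Theorem 1.* Both $(X_{t_K},\dots,X_{t_0})$ and $(Y_K,\dots,Y_0)$ are Markov chains. The KL divergence between their last coordinates is at most that between their joint laws, so the chain rule gives

$$\mathrm{KL}(q_\delta\|p_{T-\delta})\le\mathrm{KL}\big(q_T\|\mathcal N(0,\sigma_T^2I)\big)+\sum_{k=1}^K\mathcal E_k.$$

Since $q_T$ is a mixture of the laws $\mathcal N(X_0,\sigma_T^2I)$, convexity of KL bounds the first term by $\mathbb E\|X_0\|^2/(2\sigma_T^2)$.

Consider any grid with $\ell_1\ge\dots\ge\ell_K$. Then $\kappa_k$ is also nonincreasing. With $\kappa_{K+1}=0$, summation by parts and (6) give

$$\sum_{k=1}^K\kappa_k(\mu_k-\mu_{k-1})=\sum_{k=1}^K(\kappa_k-\kappa_{k+1})\mu_k-\kappa_1\mu_0\le d\kappa_1\le d\ell_1.$$

As $\sum_k\ell_k=\gamma\log(T/\delta)$ and $\gamma\le2$, Lemma 2 yields

$$\mathrm{KL}(q_\delta\|p_{T-\delta})\le\frac{\bar D^2}{2\sigma_T^2}+d\Big(\ell_1+\frac54\sum_{k=1}^K\ell_k^2\Big)+\epsilon_{\rm score}^2\log(T/\delta). \tag{8}$$

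For the EDM stepsize, put $x_k=\delta^{1/a}+kh$. Then $\ell_k=\gamma a\int_{x_{k-1}}^{x_k}\mathrm dx/x$ decreases in $k$, and $\ell_1\le2ah/x_0$. By Cauchy–Schwarz,

$$\sum_{k=1}^K\ell_k^2\le4a^2h\int_{x_0}^\infty\frac{\mathrm dx}{x^2}=\frac{4a^2h}{x_0}.$$

Since $h/x_0\le(T/\delta)^{1/a}/K$ and $2a+5a^2\le7a^2$, (8) implies (4).

The stated conditions on $T$ and $K$ make each of the first two terms of (4) at most $\epsilon_{\rm KL}^2/2$. The coupling $(X_0,X_\delta)$ gives $W_2^2(q_\delta,q_0)\le d\sigma_\delta^2=\epsilon_{W_2}^2$. For the smallest admissible $T$, we have $T/\delta=\big(\bar D\sqrt d/(\epsilon_{\rm KL}\epsilon_{W_2})\big)^{2/\gamma}$. Taking $\gamma=2$ and $\gamma=1$ gives the two iteration counts. ∎

*Proof of Corollary 1.* Let $L=\log(T/\delta)\ge1$. Every $\ell_k$ equals $\gamma L/K$, so (8) applies. Its middle term is at most $d(2L+5L^2)/K\le7dL^2/K$, and the accuracy claim follows as above. ∎
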